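# Exact Learning Rates for $l^1$-Regularized Kernel Classifiers under Label Noise

Claude

*Autonomous unpublished manuscript*

We determine the misclassification error of $l^1$-regularized classifiers with a Gaussian kernel of fixed width, when two classes meet along a smooth hypersurface and their labels are flipped with probabilities $p_+,p_->0$. For the hinge, least square, and $q$-norm losses, and any regularization parameter that decays as a power of the sample size $m$, the excess error is $(c+o(1))\log\log m/\log m$. The constant $c$ is given by a weighted perimeter and an extremal problem for band-limited functions, and it is positive whenever $p_+\ne p_-$. Polynomial rates also fail for equal flip probabilities and, with unequal ones, for every universal $C^\infty$ kernel. For the hinge loss and an algebraic boundary, either removing the noise or projecting inside the objective restores a rate close to $1/m$.

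## 1. Introduction

Consider the input space $X=[-1,1]^n$, the labels $Y=\{-1,1\}$, and a distribution $\rho$ on $X\times Y$ with marginal $\rho_X$. A function $f:X\to\mathbb R$ predicts the label $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0=1$. The probability $\mathscr R$ of a wrong prediction is smallest for the Bayes rule $f_c$. Our subject is the excess misclassification error
$$\operatorname{err}(f):=\mathscr R(\operatorname{sgn}f)-\mathscr R(f_c).$$
We use the losses and the algorithm of Tong, Chen, and Yang [1].

**Definition 1.** A *classifying loss* is a convex function $V:\mathbb R\to[0,\infty)$ whose smallest zero is $1$ and which has a negative derivative at $0$. We always assume that, for some $\theta\ge1$, its one-sided derivatives are $O((1+|t|)^{\theta-1})$.

The standard examples are $V_h(t)=(1-t)_+$, $V_{\rm ls}(t)=(1-t)^2$, and $V_q(t)=(1-t)_+^q$ with $q>1$. Put $\mathscr E(f)=\int V(yf(x))\,d\rho$, and let $\mathscr E^*$ be its infimum over measurable $f$. The corresponding average over an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is denoted by $\mathscr E_{\mathbf z}(f)$.

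**Definition 2.** For a continuous kernel $K$, write $K_u=K(u,\cdot)$ and $\mathscr H_{K,\mathbf z}=\operatorname{span}\{K_{x_i}\}$. Let $\Omega_{\mathbf z}(f)$ be the least value of $\sum|a_i|$ over expansions $f=\sum a_iK_{x_i}$. The $l^1$-regularized classifier is the sign of a measurably chosen minimizer
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_{K,\mathbf z}}\{\mathscr E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1}$$

Allowing countably many centers anywhere in $X$ gives a space $\mathscr H_0$ with the analogous norm $\|f\|$. Let $\pi(f)$ be the pointwise projection of $f$ onto $[-1,1]$. Two approximation errors are attached to (1):
$$D(\lambda)=\inf_{f\in\mathscr H_0}\{\mathscr E(f)-\mathscr E^*+\lambda\|f\|\},\qquad D_\pi(\lambda)=\inf_{f\in\mathscr H_0}\{\mathscr E(\pi(f))-\mathscr E^*+\lambda\|f\|\}.$$
Assuming $D(\lambda)=O(\lambda^\beta)$, the authors of [1] obtain polynomial rates with $\lambda=m^{-\gamma}$, and their last remark applies these to the Gaussian kernel. Their equation (83) identifies $D_\pi$ with $D$, although the proof needs only the valid inequality $D_\pi\le D$.

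Projection does not change a classifier. It is therefore natural to ask *which of the two quantities governs the actual misclassification error*. We show that they can differ exponentially, and that under class-dependent label noise the error follows the larger one. For the Gaussian kernel and the three standard losses,
$$D(\lambda)\sim I^*\operatorname{Per}(\rho)\frac{\log\log(1/\lambda)}{\log(1/\lambda)},\qquad \frac{\operatorname{err}(f_{\mathbf z,\lambda})}{D(\lambda)}\longrightarrow\frac{L^*}{I^*}.$$
Here $\operatorname{Per}(\rho)$ is a weighted area of the Bayes boundary. The constants $I^*$ and $L^*$ depend only on the loss and the two noise levels, and $L^*>0$ when these levels differ.

Rates for such schemes are usually obtained by bounding $\operatorname{err}$ from above by the excess convex risk [1–4]. It is known that a fixed Gaussian kernel approximates nonsmooth functions very slowly [5], which is one reason for varying its width [6–8]. This gives no lower bound for classification, because the sign of a function can converge much faster than the function; see [9]. Lower bounds such as [10, 11] concern linear classes, on which convex risk minimization can be inconsistent. In our setting the scheme is consistent, and we know of no earlier result that determines its misclassification error or excludes a polynomial rate for it. The noise model is that of [12], and the projected scheme of Proposition 17 is a version of the ramp loss machine of [13].

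The proofs draw on three familiar ideas: the relation between Gaussian expansions and polynomials [14], Bernstein's passage from polynomials to entire functions of exponential type [15], and the slicing method for interface energies [16]. The main point is that the limiting transition between the classes is optimal among its own translates. This determines its value on the Bayes boundary, and that value is in general not zero.

## 2. Preliminaries

We write $\mathscr P_k$ for the polynomials of total degree at most $k$, and $x^j$ for the coordinates of $x$. The spectrum of a function is the support of its Fourier transform. Positive constants $c,C$ may change from line to line.

**Definition 3.** We call $\rho$ a *noisy interface distribution* if the following hold.

1. $\rho_X$ has a continuous positive density $\varrho$ on $X$.
2. $f_c=\operatorname{sgn}h$ with $h\in C^2(\mathbb R^n)$, the set $\Sigma=\{x\in X:h(x)=0\}$ is nonempty, and $\sum_j\sqrt{1-(x^j)^2}\,|\partial_jh(x)|>0$ on $\Sigma$.
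3. Given $x$, the label differs from $f_c(x)=\pm1$ with probability $p_\pm\in(0,1/2)$.

With $\nu$ the unit normal of $\Sigma$, we set
$$\operatorname{Per}(\rho)=\int_\Sigma\varrho(x)\sum_{j=1}^n|\nu_j(x)|\sqrt{1-(x^j)^2}\,dS(x).$$

Spheres inside the cube qualify, as do hyperplanes that cut it and miss its vertices. Unless otherwise stated, $\rho$ is a noisy interface distribution.

We shall use the substitution $x=\cos\omega$, taken coordinatewise. By condition 2, the gradient of $\tilde h(\omega)=h(\cos\omega)$ does not vanish on its zero set. Let $\tilde\Sigma$ be the part of this set in $(0,\pi)^n$, let $\tilde\nu$ be its unit normal, and put $W(\omega)=\varrho(\cos\omega)\prod_j|\sin\omega_j|$. The measures $\varrho\,dS/|\nabla h|_2$ and $W\,dS/|\nabla\tilde h|_2$ correspond under the substitution, since both are the limit of $\rho_X/(2\varepsilon)$ restricted to $\{|h|<\varepsilon\}$. Hence
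$$\operatorname{Per}(\rho)=\int_{\tilde\Sigma}W|\tilde\nu|_1\,dS>0.\tag{2}$$

Let $H(p)=\min_t\{(1-p)V(t)+pV(-t)\}$. This function is concave, and $H(p)<H(1/2)=V(0)$ for $p<1/2$ because $V'(0)<0$. Thus $H$ is strictly increasing on $(0,1/2]$. The conditional excess losses on the two sides of $\Sigma$ are
$$\Phi_\pm(t)=(1-p_\pm)V(\pm t)+p_\pm V(\mp t)-H(p_\pm).$$
They are convex and nonnegative, and
$$|t|\le C(1+\Phi_\pm(t)),\qquad \Phi_\pm(t)\ge\Phi_\pm(0)>0\quad\text{if }\pm t\le0.\tag{3}$$
Fix a zero $t_\pm$ of $\Phi_\pm$.

To keep track of signs, let $\Phi^\tau_\pm(t)$ equal $\Phi_\pm(t)+\tau(1-2p_\pm)$ if $\pm t<0$, and $\Phi_\pm(t)$ if $\pm t>0$. At $t=0$ take the smaller of the two expressions, so that $\Phi_\pm^\tau$ is lower semicontinuous. By (3), there is $\tau_0>0$ such that $\Phi_\pm^\tau\ge\Phi_\pm/2$ for $|\tau|\le\tau_0$. Also,
$$\mathscr E(f)-\mathscr E^*+\tau\operatorname{err}(f)\ge\int_X\Phi^\tau_{f_c(x)}(f(x))\,d\rho_X,\tag{4}$$
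with equality for $\tau=0$.

**Definition 4.** A *profile* is a bounded continuous function $F:\mathbb R\to\mathbb R$ with spectrum in $[-1,1]$. Equivalently, it is bounded and extends to an entire function of exponential type at most $1$. For $|\tau|\le\tau_0$, put
$$I_\tau(F)=\int_{\mathbb R}\Phi^\tau_{\operatorname{sgn}s}(F(s))\,ds,\qquad I^*_\tau=\inf_FI_\tau(F),$$
and abbreviate $I=I_0$ and $I^*=I_0^*$. A profile is *optimal* if $I(F)=I^*$. The *sign error* of a profile is
$$L(F)=(1-2p_+)\,|\{s>0:F(s)<0\}|+(1-2p_-)\,|\{s<0:F(s)>0\}|.$$

If $I(F)<\infty$, then $F$ has isolated zeros, so $I_\tau(F)=I(F)+\tau L(F)$. Moreover $L\le CI$ by (3).

**Lemma 5.** *Let $F_j$ be profiles and $T_j\to\infty$. Suppose that $\|F_j\|_\infty\le T_j^C$, and that the integral of $|F_j|$ over every unit interval in $[-T_j,T_j]$ is at most $C$. Then a subsequence converges locally uniformly to a profile.*

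*Proof.* We have $F_j=F_j*\kappa$ for a Schwartz function $\kappa$ whose Fourier transform equals $1$ near $[-1,1]$. Thus $F_j$ and $F_j'$ are uniformly bounded on $[-T_j/2,T_j/2]$, and a subsequence has a bounded, locally uniform limit. Since $|F_j(s)|\le C(1+|s|)^C$ on $\mathbb R$, it also converges in the sense of tempered distributions. This preserves the condition on the spectrum. □

## 3. Determining the Optimal Profile

Let $\underline L$ and $\overline L$ be the infimum and supremum of $L$ over optimal profiles.

**Proposition 6.** *Optimal profiles exist, $0<I^*<\infty$, and every optimal profile satisfies*
$$\Phi_+(F(0))=\Phi_-(F(0)).\tag{5}$$
*If $p_+\ne p_-$, then $\underline L>0$. In all cases,*
$$\liminf_{\tau\downarrow0}\frac{I^*_\tau-I^*}{\tau}\ge\underline L,\qquad\limsup_{\tau\uparrow0}\frac{I^*_\tau-I^*}{\tau}\le\overline L<\infty.\tag{6}$$

*Proof.* Convolve the step function $t_{\operatorname{sgn}s}$ with a real Schwartz function of integral $1$ and spectrum in $[-1/2,1/2]$. The resulting profile $F^\circ$ tends to $t_\pm$ at $\pm\infty$ faster than any power, so $I(F^\circ)<\infty$.

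By (3), Lemma 5 applies with $T_j=j+\|F_j\|_\infty$ to every sequence on which $I$ is bounded. By Fatou's lemma, each $I_\tau$ is lower semicontinuous under locally uniform convergence. Thus $I_\tau$ has a minimizer $F_\tau$. Since $\Phi_+$ and $\Phi_-$ have no common zero, $I^*>0$.

For an optimal $F$, the function
$$b\longmapsto I(F(\cdot+b))=\int_{-\infty}^b\Phi_-(F(s))\,ds+\int_b^\infty\Phi_+(F(s))\,ds$$
is smallest at $b=0$. Differentiation gives (5).

Suppose that $I(F_j)\to I^*$ and $F_j\to F$ locally uniformly. Then $F$ is optimal, and lower semicontinuity of both $I_{\tau_0}$ and $I_{-\tau_0}$ gives $L(F_j)\to L(F)$. Hence $\underline L$ and $\overline L$ are attained, and every limit point of $L$ along a minimizing sequence lies between them. As $L\le CI$, we have $I(F_\tau)\to I^*$ when $\tau\to0$. Now (6) follows from $I^*_\tau-I^*\ge\tau L(F_\tau)$.

Finally, $L(F)=0$ forces $F(0)=0$. For an optimal profile, (5) then gives $H(p_+)=H(p_-)$, so $p_+=p_-$. □

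For the hinge loss, (5) reads $F(0)=(p_--p_+)/(1-p_+-p_-)$. This supplies the extra zero needed in the next proof, which is in the spirit of Jackson's uniqueness theorem for $L^1$ approximation and Logan's work on high-pass signals [17].

**Proposition 7.** *For $V_h$, $V_{\rm ls}$, and $V_q$, the optimal profile is unique.*

*Proof.* For the last two losses, $\Phi_\pm$ are strictly convex. Let $V=V_h$. Then $\Phi_\pm$ are piecewise linear, with kinks at $-1$ and $1$ and with nonzero slopes, and $\Phi_\pm(t)\ge c|t\mp1|$.

Suppose that $F_0\ne F_1$ are optimal. Their midpoint $F$ is optimal, and $G=F_1-F_0$ is integrable. For $s\ne0$, equality in the convexity inequality shows that $\Phi_{\operatorname{sgn}s}$ is affine between $F_0(s)$ and $F_1(s)$. Thus $G(s)=0$ whenever $s\neq0$ and $|F(s)|=1$. Also $G(0)=0$, by (5).

The function $g(s)=\Phi'_{\operatorname{sgn}s}(F(s))$ is bounded, nonzero, and locally constant off the discrete set $\{|F|=1\}\cup\{0\}$. So $u=gG$ extends continuously to $\mathbb R$ and has the same zeros as $G$. Optimality and dominated convergence give $\int gq=0$ for every integrable profile $q$. Taking $q=G$ and $q=G/(s-e)$, where $e$ is a real zero of $G$, we obtain
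$$\int u(s)\,ds=0,\qquad\int\frac{u(s)}{s-e}\,ds=0.\tag{7}$$
Furthermore, $\int|u(s)|/|s-e|\,ds\le C(\|G'\|_\infty+\|G\|_1)$ uniformly in $e$.

Consider
$$M(z)=\exp\int_{\{u<0\}}\Big(\frac1{s-z}-\frac s{1+s^2}\Big)ds.$$
It maps the upper half-plane into itself. It continues analytically across $\{u\ne0\}$, where it is real and has the sign of $u$. For either $\psi=M$ or $\psi=-1/M$, the Herglotz representation therefore has the form
$$\psi(z)=az+b+\sum_ec_e\Big(\frac1{e-z}-\frac e{1+e^2}\Big),\qquad c_e\ge0,\quad\sum_e\frac{c_e}{1+e^2}<\infty,$$
where $a,b$ are real and $e$ runs over the real zeros of $G$. For $y>0$,
$$\operatorname{Im}\frac{\psi(s)-\psi(iy)}{s-iy}=\sum_e\frac{c_ey}{(e-s)(e^2+y^2)}.$$
Multiply by $yu(s)$ and integrate. Fubini's theorem and (7) give
$$\int\frac{y^2u(s)\psi(s)}{s^2+y^2}\,ds=\operatorname{Im}\Big[\psi(iy)\int\frac{y\,u(s)}{s-iy}\,ds\Big].$$
Since $u\psi$ has one sign, the modulus of the left side is positive and increases with $y$. The integral on the right tends to $i\int u=0$. Hence $|\psi(iy)|\to\infty$ for both choices of $\psi$, which is impossible. □

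For these three losses we write $L^*=\underline L=\overline L$. For two of them we can say exactly when $L^*$ vanishes. The interpolation formula below follows the method of Holt and Vaaler [18], and the facts on Bessel functions are in [19].

**Proposition 8.** *For $V_{\rm ls}$, with $\operatorname{Si}(s)=\int_0^st^{-1}\sin t\,dt$,*
$$L^*=(1-2\max p_\pm)\,\Big|\Big\{s>0:\operatorname{Si}(s)<\frac{\pi|p_+-p_-|}{2(1-p_+-p_-)}\Big\}\Big|.$$
*For both $V_{\rm ls}$ and $V_h$, we have $L^*=0$ if and only if $p_+=p_-$.*

*Proof.* For $V_{\rm ls}$ we have $\Phi_\pm(t)=(t\mp(1-2p_\pm))^2$. By Plancherel's theorem, the optimal profile is the low-pass projection of the step function, namely $p_--p_++\frac2\pi(1-p_+-p_-)\operatorname{Si}(s)$. This gives the formula, and $\operatorname{Si}>0$ on $(0,\infty)$.

It remains to show that $L^*=0$ for $V_h$ when $p_+=p_-=p$. Put $\mu=(1-2p)/(1-p)\in(0,1)$ and
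$$E(s)=\frac{\pi\mu}{\sin\pi\mu}J_\mu(s/2)J_{-\mu}(s/2)=\prod_{j\ge1}\Big(1-\frac{s^2}{e_j^2}\Big).$$
The zeros $0<e_1<e_2<\cdots$ come alternately from $J_{-\mu}$ and $J_\mu$, and $e_2>4$. The function $E$ has exponential type $1$ and is $O(1/|s|)$ on $\mathbb R$.

We claim that $E(s)<1$ for $s>0$. For $s\le e_2$ this follows from the product. For $x>2$, use $J_{-\mu}=J_\mu\cos\pi\mu-Y_\mu\sin\pi\mu$ and the fact that $J_\mu^2+Y_\mu^2$ increases with $\mu$ (Nicholson's formula). Comparison with order $3/2$ gives
$$J_\mu(x)J_{-\mu}(x)\le\frac{2(1+x^{-2})}{\pi x}\cos^2\frac{\pi\mu}2<\frac2\pi\cos\frac{\pi\mu}2\le\frac{\sin\pi\mu}{\pi\mu},$$
which proves the claim.

Let $\varphi$ be the bounded even density of a sum of independent Laplace variables with scales $1/e_j$. Then $\int e^{-st}\varphi(t)\,dt=1/E(s)$ for $|\operatorname{Re}s|<e_1$. Define
$$F(s)=1-2E(s)\int_0^\infty e^{-st}\varphi(t)\,dt,\qquad\operatorname{Re}s>-e_1.$$
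In the strip we have $F(s)+F(-s)=0$, so $F$ extends to an odd entire function of type at most $1$. For $s>0$, the function $1-F$ is less than $1$, has the sign of $E$, and is $O(s^{-2})$. Thus $F$ is a profile with $I(F)<\infty$ and $L(F)=0$. Almost everywhere,
$$g(s):=\Phi'_{\operatorname{sgn}s}(F(s))=(1-p)\big(\mathbf 1_{\{E(s)<0\}}-\mu\big)\operatorname{sgn}s.$$

To prove that $F$ is optimal, put $R(z)=e^{-i\pi\mu}J_\mu(z/2)/J_{-\mu}(z/2)$ in the upper half-plane. By the product formulas and interlacing, $\arg R$ is bounded and harmonic, is odd in $\operatorname{Re}z$, and has boundary values $\pi g/(1-p)$. Hankel's asymptotic formulas give
$$1-R(z)=i\sin(\pi\mu)\,H^{(1)}_\mu(z/2)/J_{-\mu}(z/2)=O(e^{-\operatorname{Im}z})$$
uniformly in the first quadrant as $\operatorname{Im}z\to\infty$. So the Poisson integral of $g$ at height $y$ is uniformly $O(e^{-y})$, and the spectrum of $g$ misses $(-1,1)$.

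Schwartz functions with spectrum in $(-1,1)$ are $L^1$-dense among the integrable profiles, so $g$ annihilates all such profiles. If $I(F_1)<\infty$, convexity now gives $I(F_1)\ge I(F)+\int g\,(F_1-F)=I(F)$. □

## 4. Estimating the Approximation Error

The next two propositions reduce approximation on the cube to the problem on the line. The first also controls the sign error.

**Proposition 9.** *Let $w$ be continuous and positive on $X$. Suppose that $N_j\to\infty$, $P_j\in\mathscr P_{N_j}$, $\|f_j-wP_j\|_\infty\to0$, and $\|f_j\|_\infty\le N_j^C$. Then, for $|\tau|\le\tau_0$,*
$$\liminf_jN_j\{\mathscr E(f_j)-\mathscr E^*+\tau\operatorname{err}(f_j)\}\ge I^*_\tau\operatorname{Per}(\rho).$$

*Proof.* For $\omega\in\tilde\Sigma$, let $e=e(\omega)\in\{-1,1\}^n$ be the vector of signs of $\nabla\tilde h(\omega)$. Choose a compact subset of each of the finitely many level sets of $e(\cdot)$, and call their union $\Sigma'$.

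For small $\delta>0$, the map $(\omega,s)\mapsto\omega+se$ sends $\Sigma'\times[-\delta,\delta]$ injectively into $(0,\pi)^n$, and $\tilde h(\omega+se)$ has the sign of $s$. Indeed, the compact pieces are at positive distance from each other, and $e\cdot\nabla\tilde h=|\nabla\tilde h|_1>0$ on them. The Jacobian of the map is $|\tilde\nu|_1$. By (4), the expression to be estimated is at least
$$\int_{\Sigma'}|\tilde\nu|_1\int_{-\delta N_j}^{\delta N_j}\Phi^\tau_{\operatorname{sgn}s}\big(f_j(\cos(\omega+se/N_j))\big)\,W(\omega+se/N_j)\,ds\,dS(\omega).$$

Fix $\omega$, and take a subsequence along which the inner integral tends to its lower limit, assumed finite. The function $F_j(s)=P_j(\cos(\omega+se/N_j))$ is a profile, since it is a trigonometric polynomial in $s/N_j$ of degree at most $N_j$. By (3), Lemma 5 applies with $T_j=\delta N_j$. Along a further subsequence, $f_j(\cos(\omega+se/N_j))$ therefore converges to a profile, namely $w(\cos\omega)\lim F_j$.

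By Fatou's lemma, the lower limit of the inner integral is at least $W(\omega)I^*_\tau$. Apply Fatou's lemma in $\omega$, let $\Sigma'$ exhaust $\tilde\Sigma$ in measure, and use (2). □

**Proposition 10.** *For every $\eta>0$ there are polynomials $Q_N\in\mathscr P_N$, uniformly bounded on $X$, such that*
$$\limsup_{N\to\infty}N\{\mathscr E(Q_N)-\mathscr E^*\}\le(I^*+\eta)\operatorname{Per}(\rho).$$

*Proof.* Let $F^*$ be optimal and let $F^\circ$ be as in Proposition 6. Take a Schwartz function $\kappa_0$ with spectrum in $[-1,1]$ and $0\le\kappa_0\le1=\kappa_0(0)$. For small $\varepsilon>0$,
$$F(s)=\kappa_0(\varepsilon s)F^*((1-\varepsilon)s)+(1-\kappa_0(\varepsilon s))F^\circ(s)$$
is a profile that tends to $t_\pm$ faster than any power. Convexity and dominated convergence show that $I(F)\to I^*$ as $\varepsilon\to0$.

There is a $2\pi$-periodic $C^2$ function $d$, even in each variable and with the sign of $\tilde h$, such that $|\nabla d|_1\le1-\varepsilon$ everywhere and $|\nabla d|_1\ge1-2\varepsilon$ on $\{d=0\}$. To construct it, divide $\tilde h$ by a smooth, positive, even, periodic function so that both inequalities hold strictly on the zero set. Then compose with a smooth odd function $\zeta$ that satisfies $0\le\zeta'\le1=\zeta'(0)$ and whose derivative is supported near $0$.

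Let $\kappa$ be a real Schwartz function on $\mathbb R^n$, even in each variable, with integral $1$ and spectrum in $\{|\xi|_1\le1\}$. With $M=\varepsilon N$, define
$$T(\omega)=\int_{\mathbb R^n}M^n\kappa(M(\omega-v))\,F\big(N[d(v)+\nabla d(v)\cdot(\omega-v)]\big)\,dv.$$
For each $v$, the integrand has spectrum in $\{|\xi|_1\le N\}$ as a function of $\omega$, and hence so does $T$. The function $T$ is also periodic, even in each variable, and bounded independently of $N$. Thus $T(\omega)=Q_N(\cos\omega)$ for some $Q_N\in\mathscr P_N$.

Since $F$ is Lipschitz, Taylor's formula gives $|T-F(Nd)|\le CN/M^2=O(1/N)$. Where $|d|\ge N^{-1/2}$, the decay of $\kappa$ and of $F-t_\pm$ shows that both functions are within $O(N^{-2})$ of $t_{\operatorname{sgn}d}$. The remaining set has measure $O(N^{-1/2})$. Therefore $\|T-F(Nd)\|_{L^1((0,\pi)^n)}=O(N^{-3/2})$.

The coarea formula and (2) now give
$$N\{\mathscr E(Q_N)-\mathscr E^*\}\longrightarrow I(F)\int_{\tilde\Sigma}\frac{W}{|\nabla d|_2}\,dS\le\frac{I(F)\operatorname{Per}(\rho)}{1-2\varepsilon}.$$
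A small enough $\varepsilon$ completes the proof. □

## 5. Estimating the Hypothesis Error and the Sample Error

We first compare Gaussian expansions with weighted polynomials. The centers are placed at the sample points by the norming set method [20]. A point set is *$\Delta$-dense* if every point of $X$ lies within distance $\Delta$ of it. Distances between functions are measured in $\|\cdot\|_\infty$.

**Lemma 11.** *Let $K(x,u)=e^{-|x-u|_2^2/\sigma^2}$, $w(x)=e^{-|x|_2^2/\sigma^2}$, and $1\le d\le k$. There is $C=C(n,\sigma)$ such that:*

1. *every $f\in\mathscr H_0$ satisfies $\operatorname{dist}(f,w\mathscr P_k)\le(C/k)^k\|f\|$;*
2. *if $\{x_i\}$ is $(2nk^2)^{-1}$-dense and $P\in\mathscr P_d$, then some $g\in\mathscr H_{K,\mathbf z}$ satisfies*
$$\Omega_{\mathbf z}(g)\le(Ck)^d\|P\|_\infty,\qquad\|g-wP\|_\infty\le(Ck)^d(C/k)^k\|P\|_\infty.$$

*Proof.* With $a=2/\sigma^2$, we have $K(x,u)=w(x)w(u)e^{ax\cdot u}$. The sum $T_k(x,u)=\sum_{j\le k}(ax\cdot u)^j/j!$ is within $(C/k)^k$ of the exponential on $X\times X$. This proves the first statement.

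The inequalities of A. and V. Markov, applied in each variable, give
$$\|\partial_jQ\|_\infty\le k^2\|Q\|_\infty,\qquad|\partial^\alpha Q(0)|\le k^{|\alpha|}\|Q\|_\infty\qquad(Q\in\mathscr P_k).\tag{8}$$
The first implies $\|Q\|_\infty\le2\max_i|Q(x_i)|$. The second shows that the coefficients of $P=\sum P_\alpha x^\alpha$ satisfy $\sum|P_\alpha|\le e^{nd}\|P\|_\infty$. It follows that the functional
$$Q\longmapsto\sum_\alpha P_\alpha a^{-|\alpha|}\partial^\alpha Q(0)$$
has norm at most $(Ck)^d\|P\|_\infty$ on $\mathscr P_k$. By the Hahn–Banach theorem it equals $\sum b_iQ(x_i)$, with $\sum|b_i|$ at most twice that norm. Its value at $T_k(x,\cdot)$ is $P(x)$. Hence $g=\sum b_iK_{x_i}/w(x_i)$ has the required properties. □

The next estimate holds for any continuous kernel. Let
$$\mathscr G_k=\{f\in\mathscr H_0:\|f\|\le V(0)/\lambda,\ \|f\|_\infty\le k^{3n+1}\}.$$

**Proposition 12.** *Let $w$ be a positive $C^1$ function on $X$, let $A\ge1$, and put $B=4A+4(3n+1)\theta+2$. Assume that*
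$$m\ge k^B,\qquad\operatorname{dist}(f,w\mathscr P_k)\le k^{-B}\quad\text{whenever }\|f\|\le V(0)/\lambda.\tag{9}$$
*If $k$ exceeds a threshold independent of $h$, $m$, and $\lambda$, then, with confidence $1-e^{-\sqrt m}$, the sample points are $k^{-3}$-dense, $f_{\mathbf z,\lambda}\in\mathscr G_k$, and*
$$\mathscr E(f_{\mathbf z,\lambda})+\lambda\Omega_{\mathbf z}(f_{\mathbf z,\lambda})\le\inf_{g\in\mathscr G_k\cap\mathscr H_{K,\mathbf z}}\{\mathscr E(g)+\lambda\Omega_{\mathbf z}(g)\}+2k^{-A}.\tag{10}$$
*Moreover, the infimum defining $D(\lambda)$ may be restricted to $\mathscr G_k$.*

*Proof.* Divide $X$ into congruent cubes of diameter between $k^{-3}/2$ and $k^{-3}$. Each pair of a cube and a label has probability at least $ck^{-3n}$. By Chernoff's bound, all pairs receive at least half their expected number of observations, except with probability $Ck^{3n}e^{-cmk^{-3n}}$. In particular, the points are then $k^{-3}$-dense.

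Comparison with the zero function shows that $f=f_{\mathbf z,\lambda}$ satisfies $\mathscr E_{\mathbf z}(f)\le V(0)$ and $\|f\|\le V(0)/\lambda$. Take $P\in\mathscr P_k$ with $\|f-wP\|_\infty\le k^{-B}$. By (8), on a cube where $|P|$ attains its maximum, $P$ has one sign and $|P|\ge\|P\|_\infty/2$. Consider the observations of the opposite label in that cube. Since $V(t)\ge-|V'(0)|t$, they give
$$V(0)\ge ck^{-3n}(c\|P\|_\infty-1).$$
Thus $f\in\mathscr G_k$. The same argument with $\mathscr E$ in place of $\mathscr E_{\mathbf z}$ proves the last assertion.

By (9), $\mathscr G_k$ has a $3k^{-B}$-net whose cardinality has logarithm $O(k^n\log k)$. On the relevant range, $V$ and its Lipschitz constant are $O(k^{(3n+1)\theta})$. By Hoeffding's inequality, each element of the net satisfies $|\mathscr E-\mathscr E_{\mathbf z}|\le k^{-A}/2$, except with probability $2e^{-ck\sqrt m}$. A union bound gives $\sup_{\mathscr G_k}|\mathscr E-\mathscr E_{\mathbf z}|\le k^{-A}$ with the stated confidence, and (10) follows. □

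## 6. Deriving Learning Rates

Put
$$N=N(\lambda)=\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$
Our main result identifies the leading terms of both errors.

**Theorem 13.** *Let $V$ be a classifying loss, $K$ a Gaussian kernel of fixed width, and $\rho$ a noisy interface distribution. There is $B=B(n,\theta)$ such that, as $\lambda\to0$ with $m\ge(\log(1/\lambda))^B$,*
$$N\,D(\lambda)\longrightarrow I^*\operatorname{Per}(\rho),$$
*and, with confidence $1-e^{-\sqrt m}$,*
$$\underline L\operatorname{Per}(\rho)-o(1)\le N\operatorname{err}(f_{\mathbf z,\lambda})\le\overline L\operatorname{Per}(\rho)+o(1).\tag{11}$$
*The $o(1)$ terms are deterministic. In particular, if $p_+\ne p_-$, then $\operatorname{err}(f_{\mathbf z,\lambda})\asymp D(\lambda)\asymp1/N$.*

*Proof.* For fixed $t,c>0$, we have $(cN)^{tN}=\lambda^{-t+o(1)}$. Lemma 11(1) therefore gives, for each $\varepsilon>0$,
$$\operatorname{dist}(f,w\mathscr P_{(1+\varepsilon)N})\le\lambda^{\varepsilon+o(1)}\quad\text{whenever }\|f\|\le V(0)/\lambda.\tag{12}$$
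Thus Proposition 12 applies with $k=\lceil2N\rceil$ and $A=2$. It suffices to argue along an arbitrary sequence of parameters and of samples that satisfy its conclusions.

Apply Proposition 9 with degree $(1+\varepsilon)N$, using (12), and let $\varepsilon\to0$. For any choice of functions $f\in\mathscr G_k$, we get
$$\liminf N\{\mathscr E(f)-\mathscr E^*+\tau\operatorname{err}(f)\}\ge I^*_\tau\operatorname{Per}(\rho).\tag{13}$$

For the opposite bound, take the polynomial $Q$ of degree at most $(1-2\varepsilon)N$ from Proposition 10. Multiply it by a polynomial of degree at most $\varepsilon N$ that approximates the smooth function $1/w$ within $O(N^{-2})$. The product $P\in\mathscr P_{(1-\varepsilon)N}$ is uniformly bounded, and $\|wP-Q\|_\infty=O(N^{-2})$. Lemma 11(2) supplies $g\in\mathscr H_{K,\mathbf z}$ with
$$\lambda\Omega_{\mathbf z}(g)\le\lambda^{\varepsilon+o(1)},\qquad\|g-wP\|_\infty\le\lambda^{1+o(1)}.$$
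Both bounds are $o(1/N)$, and $g\in\mathscr G_k$. Letting $\varepsilon,\eta\to0$ and using (13) with $\tau=0$, we obtain
$$N\inf_{g\in\mathscr G_k\cap\mathscr H_{K,\mathbf z}}\{\mathscr E(g)-\mathscr E^*+\lambda\Omega_{\mathbf z}(g)\}\longrightarrow I^*\operatorname{Per}(\rho),\tag{14}$$
uniformly over $k^{-3}$-dense point sets.

The infimum in (14) bounds $D(\lambda)$ from above. The matching lower bound follows from (13) and the last assertion of Proposition 12.

By (10), (13), and (14), we have $N\{\mathscr E(f_{\mathbf z,\lambda})-\mathscr E^*\}\to I^*\operatorname{Per}(\rho)$. Subtracting this from (13) leaves
$$\liminf\ \tau N\operatorname{err}(f_{\mathbf z,\lambda})\ge(I^*_\tau-I^*)\operatorname{Per}(\rho).$$
Divide by $\tau$, let it tend to zero from each side, and apply (6). This proves (11), and the last statement follows from Proposition 6. □

Propositions 6–8 turn (11) into an exact rate.

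**Corollary 14.** *In Theorem 13, let $V$ be $V_h$, $V_{\rm ls}$, or $V_q$, and let $\lambda=m^{-\gamma}$ with any $\gamma>0$. Then, almost surely,*
$$\operatorname{err}(f_{\mathbf z,\lambda})=\Big(\frac{L^*\operatorname{Per}(\rho)}{\gamma}+o(1)\Big)\frac{\log\log m}{\log m}.$$
*The constant does not depend on the kernel width. It is positive if $p_+\ne p_-$, and for $V_h$ and $V_{\rm ls}$ it is positive only then.*

To treat equal noise levels and other kernels, we move the boundary instead of the profile. For $0<a<1$, let $\rho_a$ be the noisy interface distribution with uniform marginal and $h(x)=a^2-|x|_2^2$. Write $\mathscr E_a$ for its risk and $r_m(a)$ for the expectation of $\operatorname{err}(f_{\mathbf z,\lambda})$ under $\rho_a$. Set
$$U(a)=\mathbb E\inf_{g\in\mathscr G_k\cap\mathscr H_{K,\mathbf z}}\{\mathscr E_a(g)+\lambda\Omega_{\mathbf z}(g)\}.$$
The infimum lies in $[0,V(0)]$. It depends on the sample only through the inputs, whose law is the same for all $a$.

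**Proposition 15.** *Let $0<a_0<a_1<1$ and $b=(3n+4)\theta$. If (9) holds with $A=b+6$ and $k$ is large, then*
$$|U(a_1)-U(a_0)|\le Ck^b\sup_{a_0\le a\le a_1}r_m(a)+Ck^{-3}.$$

*Proof.* Draw the sample from $\rho_a$, with $a\in[a_0,a_1]$, and work on the event of Proposition 12. Put $f=f_{\mathbf z,\lambda}$ and $\Lambda=k^{3n+4}$. By (8) and (9),
$$|f(x)-f(x')|\le\Lambda|x-x'|_2+2k^{-B}.$$
For a unit vector $v$, let $l(v)$ be the length of the set of $s\in[a_0/2,1]$ with $\operatorname{sgn}f(sv)\ne f_c(sv)$. The function $f(sv)$ keeps one sign for $|s-a|<(|f(av)|-2k^{-B})/\Lambda$. This interval has radius at most $k^{-3}$, and $f_c$ changes sign at its center. Hence
$$|f(av)|\le\Lambda l(v)+2k^{-B},\qquad\int l(v)\,dv\le C\operatorname{err}(f).$$

Let $a'\in[a_0,a_1]$ and $\delta=|a'-a|$. The conditional risks under $\rho_a$ and $\rho_{a'}$ differ only on the shell between the two spheres. There the difference has modulus
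$$(1-p_+-p_-)\,|V(f)-V(-f)|\le C\Lambda^{\theta-1}|f|.$$
Integration in polar coordinates gives
$$|\mathscr E_{a'}(f)-\mathscr E_a(f)|\le Ck^b\delta\,\big(\operatorname{err}(f)+\delta+k^{-B}\big).$$
Use $f$ as a competitor for radius $a'$, apply (10), and take expectations. The exceptional event contributes at most $V(0)e^{-\sqrt m}\le k^{-A}$, so
$$U(a')-U(a)\le Ck^b\delta\,\big(r_m(a)+\delta+k^{-B}\big)+3k^{-A}.$$
Sum this inequality along a grid of mesh $\delta\asymp k^{-b-3}$, once in each direction. □

Recall that $K$ is *universal* if the span of the functions $K_u$ is dense in $C(X)$.

**Theorem 16.** *Let $V$ be a classifying loss and $\lambda=m^{-\gamma}$ with $\gamma>0$. Each of the following holds for all $a$ in a dense $G_\delta$ subset of $(0,1)$.*

1. *If $K\in C^\infty(X\times X)$ is universal and $p_+\ne p_-$, then $\limsup_mm^\varsigma r_m(a)=\infty$ for every $\varsigma>0$.*
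2. *If $K$ is Gaussian and $p_+=p_->0$, then $r_m(a)>(\log m)^{-b-1}$ for infinitely many $m$, where $b=(3n+4)\theta$.*

*Proof.* In the first case, take $w=1$ and $k=\lfloor m^\varepsilon\rfloor$ with small $\varepsilon>0$. By Jackson's approximation theorem, $\sup_u\operatorname{dist}(K_u,\mathscr P_k)=O(k^{-s})$ for every $s$, so (9) holds.

By universality, there are finite kernel expansions whose risk is arbitrarily close to the minimal risk. Moving their centers to nearby sample points shows that
$$U(a)\longrightarrow H(p_-)+\big(H(p_+)-H(p_-)\big)\,\rho_X\{|x|_2<a\}.$$
The limit is strictly monotone in $a$. By Proposition 15, the supremum of $r_m$ over any fixed interval is eventually at least $cm^{-b\varepsilon}$.

In the second case, take $k=\lceil2N\rceil$. Condition (9) follows from (12), and (14) gives $N(U(a)-H(p_+))\to I^*\operatorname{Per}(\rho_a)$. Here
$$\operatorname{Per}(\rho_a)=2^{-n}a^{n-1}\int_{|v|_2=1}\sum_j|v_j|\sqrt{1-a^2v_j^2}\,dv$$
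is analytic and nonconstant, so it takes different values in every interval. By Proposition 15, the supremum of $r_m$ over any fixed interval is eventually at least $cN^{-b-1}$. This exceeds $(\log m)^{-b-1}$ for large $m$.

Each $r_m$ is continuous, because $\rho_a$ is continuous in total variation. In the first case, the sets $\bigcup_{m\ge m_0}\{a:r_m(a)>m^{-1/j}\}$, for $m_0,j\in\mathbb N$, are therefore open and dense. In the second case the same holds with the threshold $(\log m)^{-b-1}$. Baire's theorem completes the proof. □

The last result shows that the slow rates are not caused by a lack of good classifiers of small norm.

**Proposition 17.** *Let $V=V_h$, let $K$ be Gaussian, and let $h$ in Definition 3 be a polynomial of degree $d$. Allow $p_\pm\in[0,1/2)$. Then*
$$D_\pi(\lambda)=O\big(\lambda^{1/2}\log^d(1/\lambda)\big).$$
*If $\lambda=m^{-\gamma}$ with $\gamma\ge2$ and $m$ is large, then, with confidence $1-2/m$, every minimizer $\hat f$ of $\mathscr E_{\mathbf z}(\pi(f))+\lambda\Omega_{\mathbf z}(f)$ over $\mathscr H_{K,\mathbf z}$ satisfies*
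$$\operatorname{err}(\hat f)\le C\,\frac{(\log m)^{\max\{d,n+1\}}}{m}.\tag{15}$$
*If $p_+=p_-=0$, the same bound holds for $f_{\mathbf z,\lambda}$.*

*Proof.* Take $k=\lceil\log m\rceil$, so that $(C/k)^k$ decays faster than every power of $m$. With confidence $1-1/m$, the sample points are $k^{-3}$-dense. Lemma 11(2), applied to $P=mh$, then gives $g$ with
$$\Omega_{\mathbf z}(g)\le Cm\log^dm,\qquad\|g-mwh\|_\infty\le1.$$
Thus $\pi(g)=f_c$ outside the set $\{|h|\le C/m\}$, which has measure $O(1/m)$. Using any such dense point set with $m=\lceil\lambda^{-1/2}\rceil$ proves the bound on $D_\pi$.

Put $\xi_f=y(f_c(x)-\pi(f)(x))$, the excess hinge loss of $\pi(f)$. We have $|\xi_f|\le2$, $\mathbb E\xi_f^2\le C\,\mathbb E\xi_f$, and $\operatorname{err}(f)\le\mathbb E\xi_f$. By Lemma 11(1), the ball $\{\|f\|\le1/\lambda\}$ has a $1/m$-net whose cardinality has logarithm $O(\log^{n+1}m)$. Bernstein's inequality and a union bound give, with confidence $1-1/m$ and throughout this ball,
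$$\Big|\mathbb E\xi_f-\frac1m\sum_i\xi_f(x_i,y_i)\Big|\le\frac12\mathbb E\xi_f+\frac{C\log^{n+1}m}m.$$
Both $\hat f$ and $g$ lie in the ball, and $\mathscr E_{\mathbf z}(\pi(\hat f))\le\mathscr E_{\mathbf z}(\pi(g))+\lambda\Omega_{\mathbf z}(g)$. This proves (15).

Without noise we have $y_ig(x_i)\ge-1$, so $\mathscr E_{\mathbf z}(g)=\mathscr E_{\mathbf z}(\pi(g))$. Since projection does not increase the loss, the same comparison holds for $f_{\mathbf z,\lambda}$. □

**Remark 18.** The bound (11) and Corollary 14 hold, with the same constants, for the classical Gaussian support vector machine, and more generally for the penalty $\lambda\|f\|_K^2$. The functions $(2/\sigma^2)^{|\alpha|/2}(\alpha!)^{-1/2}w(x)x^\alpha$ form an orthonormal basis of the reproducing kernel Hilbert space [21]. Therefore
$$\operatorname{dist}(f,w\mathscr P_k)^2\le(C/k)^k\|f\|_K^2,\qquad\|wP\|_K^2\le(Cd)^d\|P\|_\infty^2\quad(P\in\mathscr P_d).$$
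These estimates replace Lemma 11. The proofs of Proposition 12 and Theorem 13 then apply with $\|f\|_K^2$ in place of $\|f\|$ and $\Omega_{\mathbf z}(f)$, and with the exponent in (12) halved.

**Remark 19.** Theorem 13 allows $\lambda$ as small as $\exp(-m^{1/B})$, and this choice does give a polynomial rate. The theorem does not cover smaller parameters or a kernel width that varies with $m$. For $p_+=p_-$ and the losses $V_h$ and $V_{\rm ls}$, the error is $o(1/N)$, while Theorem 16 shows that it can still be logarithmically slow. We have not determined its exact order in that case.

## References

[1] H. Tong, D.-R. Chen, and F. Yang, "Learning rates for $l^1$-regularized kernel classifiers," *Journal of Applied Mathematics*, vol. 2013, Article ID 496282, 2013.

[2] Q. Wu and D.-X. Zhou, "SVM soft margin classifiers: linear programming versus quadratic programming," *Neural Computation*, vol. 17, pp. 1160–1187, 2005.

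[3] T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," *Annals of Statistics*, vol. 32, pp. 56–134, 2004.

[4] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe, "Convexity, classification, and risk bounds," *Journal of the American Statistical Association*, vol. 101, pp. 138–156, 2006.

[5] S. Smale and D.-X. Zhou, "Estimating the approximation error in learning theory," *Analysis and Applications*, vol. 1, pp. 17–41, 2003.

[6] I. Steinwart and C. Scovel, "Fast rates for support vector machines using Gaussian kernels," *Annals of Statistics*, vol. 35, pp. 575–607, 2007.

[7] D.-H. Xiang and D.-X. Zhou, "Classification with Gaussians and convex loss," *Journal of Machine Learning Research*, vol. 10, pp. 1447–1468, 2009.

[8] S.-B. Lin, J. Zeng, and X. Chang, "Learning rates for classification with Gaussian kernels," arXiv:1702.08701, 2017.

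[9] V. Cabannes and S. Vigogna, "A case of exponential convergence rates for SVM," arXiv:2205.10055, 2022.

[10] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Machine Learning*, vol. 78, pp. 287–304, 2010.

[11] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," arXiv:1206.6442, 2012.

[12] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *Advances in Neural Information Processing Systems*, vol. 26, 2013.

[13] X. Huang, L. Shi, and J. A. K. Suykens, "Ramp loss linear programming support vector machine," *Journal of Machine Learning Research*, vol. 15, pp. 2185–2211, 2014.

[14] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Computers and Mathematics with Applications*, vol. 43, pp. 413–422, 2002.

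[15] M. I. Ganzburg, *Limit Theorems of Polynomial Approximation with Exponential Weights*, Memoirs of the American Mathematical Society, vol. 192, 2008.

[16] A. Braides, *Γ-Convergence for Beginners*, Oxford University Press, 2002.

[17] B. F. Logan, *Properties of High-Pass Signals*, doctoral thesis, Columbia University, 1965.

[18] J. J. Holt and J. D. Vaaler, "The Beurling–Selberg extremal functions for a ball in Euclidean space," *Duke Mathematical Journal*, vol. 83, pp. 203–248, 1996.

[19] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd edition, Cambridge University Press, 1944.

[20] K. Jetter, J. Stöckler, and J. D. Ward, "Error estimates for scattered data interpolation on spheres," *Mathematics of Computation*, vol. 68, pp. 733–747, 1999.

[21] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Transactions on Information Theory*, vol. 52, pp. 4635–4643, 2006.
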